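# Market Research with Posted Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baliga and Vohra (2003) showed that a broker in a large market can earn asymptotically optimal profit per trader without knowing the distributions of values and costs. We give a short proof that uses no virtual values, density estimates or ironing. The market is cut in two, and each half is offered the personal prices that would be best if the other half's empirical distributions were the true ones. The mechanism clears the market, is ex post individually rational, and makes truthful reporting a dominant strategy. Suppose $M$ unit-demand buyers and $N$ unit-supply sellers, in fixed proportion, draw their types independently from two unknown atomless distributions on a known interval $[a,b]$. Then expected profit is within $8(b-a)\sqrt{M+N}$ of the Bayesian optimum.

## 1 Introduction

Consider a dealer who buys used textbooks from last year's students and resells them to this year's. What she should offer one group and charge the other depends on how costs and values are distributed. If she knows the distributions, the methods of Myerson [12] and Myerson and Satterthwaite [13] tell her what to do. For a new title she may have no source of information except the students, who understand that their answers could move prices. Wilson [17] urged the study of trading rules that can do without such knowledge.

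Baliga and Vohra [2, Theorem 4] prove that in a large market this ignorance costs the broker nothing per trader in the limit. They assume smooth, positive densities on a bounded interval, but not monotone virtual values. Their proof constructs a mechanism that imitates the optimal one. It starts from the virtual surplus formula, estimates densities by histograms, irons the estimated virtual values and costs, and builds a payment rule for the ties that ironing creates.

Other work relaxes the broker's knowledge in different settings. Segal [15] treats a monopolist facing unknown demand. Deshmukh et al. [7] study double auctions with worst-case guarantees, and Roughgarden and Schrijvers [14] learn ironed one-sided auctions from outside samples. Closest to our problem, Loertscher and Marx [10] attain asymptotically optimal profit with a clock auction, estimating virtual types from spacings under a regularity assumption; see also Hartline's survey [9]. We know of no earlier proof for the broker's problem without regularity that is simpler than the one in [2].

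We prove the theorem of [2] with a different mechanism. The proof covers all atomless distributions on a known bounded interval and gives a uniform rate. It rests on two observations about quoting each trader a price and rationing the long side of the market.

First, posted prices can imitate any incentive compatible, individually rational mechanism. The imitation balances demand and supply on average, so rationing costs only the order of a standard deviation. Second, under posted prices a trader matters only through a yes or a no, and one changed answer moves profit by at most $b-a$. Errors in the distribution *functions* therefore have a controlled effect on all price lists at once. The broker can simply choose the list that looks best in the data, and we never need to find out what the optimal mechanism is.

The ingredients have precedents. Splitting the market is due to Goldberg, Hartline and Wright [8] and is used in [2, 7]. Balcan et al. [1] apply to each half the pricing rule that performs best on the other. Segal-Halevi, Hassidim and Aumann [16] combine halving, posted prices and rationing to approximate gains from trade. Reading an allocation rule as a random price is standard [3, 12]. Posting prices that reproduce a mechanism's trade probabilities comes from work on one-sided auctions by Chawla et al. [6], Chakraborty et al. [5] and Yan [18]. Changing one trader's distribution at a time is the argument of Cai and Daskalakis [4, Lemma 1]. Our contribution is to combine these ideas into a short proof for the broker. The only outside result we use is a classical bound on empirical distribution functions, and Remark 1 shows that convergence does not need even that.

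Section 2 treats a single trader, and Section 3 treats the market.

## 2 Selling to One Buyer

A buyer has a value $v\in[0,1]$. By reporting $v'$ he obtains the good with probability $x(v')\in[0,1]$ and makes the expected payment $t(v')$. Write $U(v)=vx(v)-t(v)$. The pair $(x,t)$ is *incentive compatible* if $U(v)\ge vx(v')-t(v')$ for all $v,v'$, and *individually rational* if $U\ge0$.

**Lemma 1** *Let $(x,t)$ be incentive compatible and individually rational, and let $v$ have an atomless distribution. There is a random price $P\in[0,1]$, independent of $v$, such that*
$$\Pr[v\ge P]=\mathbb E\,x(v),\qquad \mathbb E\big[P\,\mathbf 1\{v\ge P\}\big]\ge\mathbb E\,t(v).$$

**Proof:** Incentive compatibility says that $U(v)-U(v')\ge(v-v')x(v')$. Adding the same inequality with $v$ and $v'$ exchanged shows that $x$ is nondecreasing. Summing it along ever finer partitions of $[0,v]$, and using $U(0)\ge0$, gives $U(v)\ge\int_0^v x$.

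Define $P$ by $\Pr[P\le z]=x(z+)$ for $0\le z<1$, with the remaining mass at $1$. Fix any $v<1$ at which $x$ is continuous. Then $\Pr[P\le v]=x(v)$ and
$$\mathbb E\big[P\,\mathbf 1\{P\le v\}\big]=vx(v)-\mathbb E(v-P)^+=vx(v)-\int_0^v x\ \ge\ t(v).$$
Only countably many $v$ are excluded, so we may average over $v$. ∎

The lemma also covers a seller with cost $c$ who sells with probability $y(c)$ and receives $s(c)$. Her payoff $s-cy=(1-c)y-(y-s)$ is that of a buyer with value $1-c$ who pays $y-s$. Applying the lemma to this buyer and setting $W=1-P$ gives a random offer $W\in[0,1]$ with
$$\Pr[c\le W]=\mathbb E\,y(c),\qquad \mathbb E\big[W\,\mathbf 1\{c\le W\}\big]\le\mathbb E\,s(c).\tag{1}$$

## 3 Trading through a Broker

The model is that of [2]. There are $M=\tau M_0$ buyers, each wanting one unit, and $N=\tau N_0$ sellers, each owning one. Here $M_0,N_0$ are fixed positive integers and the integer $\tau$ measures market size. Values have distribution function $F$, costs have distribution function $H$, and all are independent. Both distributions are atomless and lie on a known interval $[a,b]$. Traders are risk neutral with quasilinear utility.

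A direct mechanism maps reports to probabilities of trade and transfers. It must *clear the market*: at every profile, the buyers' probabilities of buying and the sellers' probabilities of selling have the same sum. The broker's profit is what buyers pay less what sellers receive. Because the market clears, subtracting $a$ from all types and from the price of each traded unit changes no one's payoff. After rescaling, we may therefore take $[a,b]=[0,1]$ in the proofs.

Averaging over the other traders' types gives each buyer $i$ a pair $(x_i,t_i)$ and each seller $j$ a pair $(y_j,s_j)$, as in Section 2. Call a market-clearing mechanism *feasible* if all these pairs are incentive compatible and individually rational. Let $\Pi^*_\tau$ be the supremum of expected profit over feasible mechanisms. This is the profit of a broker who knows $F$ and $H$.

A *price list* for $m$ buyers and $n$ sellers is a vector
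$$L=(p_1,\dots,p_m;\,w_1,\dots,w_n)\in[0,1]^{m+n}.$$
Buyer $i$ is *willing* if he reports at least $p_i$, and seller $j$ is willing if she reports at most $w_j$. If $X$ buyers and $Y$ sellers are willing, the first $\min(X,Y)$ willing traders on each side, in order of index, trade at their own prices. The others neither trade nor pay.

This rule clears the market. A trader's report determines whether he is willing, but it affects neither his price nor whether he would be served if willing. Hence truthful reporting is a dominant strategy and never yields a negative payoff.

Let $R(L;F,H)$ be the expected profit of $L$ when values and costs are drawn independently from $F$ and $H$. We use this notation for arbitrary distributions on $[0,1]$, including empirical ones.

We begin with a broker who knows the distributions and serves $k$ replicas of the basic market.

**Theorem 1** *Let $F,H$ be atomless on $[0,1]$, and let $m=kM_0$ and $n=kN_0$ for a positive integer $k$. Then*
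$$\sup_L R(L;F,H)\ \ge\ \frac k\tau\,\Pi^*_\tau-\frac12\sqrt{m+n}.$$

**Proof:** Take any feasible mechanism for $M$ buyers and $N$ sellers, with expected profit $\Pi$. Lemma 1 and (1) attach a random price to each of its traders. Form a random list as follows. Independently for each of our $m$ buyers, pick one of the mechanism's $M$ buyers uniformly and draw a price from that buyer's distribution of prices. Do the same for our $n$ sellers.

Since the mechanism clears the market,
$$\mathbb EX=\frac k\tau\sum_{i=1}^M\mathbb E\,x_i=\frac k\tau\sum_{j=1}^N\mathbb E\,y_j=\mathbb EY.$$
Thus $X-Y$ has mean zero. It is a signed sum of $m+n$ independent indicators, so its variance is at most $(m+n)/4$, and $\mathbb E|X-Y|\le\frac12\sqrt{m+n}$.

If all willing traders were served, expected profit would be at least
$$\frac k\tau\Big(\sum_{i=1}^M\mathbb E\,t_i-\sum_{j=1}^N\mathbb E\,s_j\Big)=\frac k\tau\,\Pi .$$
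Rationing turns away $|X-Y|$ traders, each at a loss of at most $1$. The random list therefore earns at least $\frac k\tau\Pi-\frac12\sqrt{m+n}$ on average, and this average is at most $\sup_L R(L;F,H)$. Now take the supremum over mechanisms. ∎

Next we bound the effect of using the wrong distributions. Write $\|\cdot\|$ for the supremum norm.

**Lemma 2** *For every list $L$ and all distribution functions $F,H,F',H'$ on $[0,1]$,*
$$|R(L;F,H)-R(L;F',H')|\le m\|F-F'\|+n\|H-H'\|.$$

**Proof:** Profit depends only on who is willing. Let buyer $i$ switch from unwilling to willing. If willing buyers were fewer than willing sellers, one trade is added and profit changes by some $p_i-w_j$. Otherwise he is turned away or displaces one buyer $i'$, and profit changes by $0$ or $p_i-p_{i'}$. In each case the change lies in $[-1,1]$. The same reasoning applies to a seller.

By independence, $R$ is therefore affine in each trader's probability of being willing, with slope in $[-1,1]$. These probabilities are $1-F(p_i-)$ and $H(w_j)$, and they move by at most $\|F-F'\|$ and $\|H-H'\|$ respectively. Change them one at a time. ∎

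Finally, if $\hat F$ is the empirical distribution function of $\ell$ independent draws from $F$, the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [11] states that $\Pr[\|\hat F-F\|>\varepsilon]\le2e^{-2\ell\varepsilon^2}$ for all $\varepsilon>0$. Integrating over $\varepsilon$ gives
$$\mathbb E\|\hat F-F\|\le\sqrt{\pi/(2\ell)}.\tag{2}$$

We now turn to a broker who does not know the distributions. The following result contains Theorems 3 and 4 of [2].

**Theorem 2** *For every $\tau\ge2$ there is a deterministic, market-clearing, ex post individually rational mechanism, with rules that do not depend on $F$ or $H$, in which truthful reporting is a dominant strategy. For all atomless $F,H$ on $[a,b]$, its expected profit $\Pi_\tau$ satisfies*
$$0\le\Pi^*_\tau-\Pi_\tau\le8(b-a)\sqrt{M+N}.$$
*In particular, $(\Pi^*_\tau-\Pi_\tau)/(M+N)\to0$ as $\tau\to\infty$, uniformly in $F$ and $H$.*

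**Proof:** Divide the traders in advance into two submarkets, of $\lfloor\tau/2\rfloor$ and $\lceil\tau/2\rceil$ replicas. For each submarket, let $\hat F,\hat H$ be the empirical distribution functions of the reports in the *other* submarket, and run a list
$$\hat L\in\arg\max_L R(L;\hat F,\hat H).$$

The maximum is attained in a finite set. Indeed, raise each $p_i$ to the next point of $\{\text{sampled values}\}\cup\{1\}$ at or above it, and lower each $w_j$ to the next point of $\{\text{sampled costs}\}\cup\{0\}$ at or below it. Under $\hat F,\hat H$ this changes no one's willingness and cannot reduce profit. Choose the lexicographically first maximizer in this finite set.

No trader's report affects the list in his own submarket, and there is no trade between submarkets. The mechanism thus inherits market clearing, dominant strategies and ex post individual rationality from price lists. In particular it is feasible, so $\Pi_\tau\le\Pi^*_\tau$.

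Consider a submarket with $k$ replicas, $m$ buyers and $n$ sellers. Its types are independent of $\hat L$, so its expected profit is $\mathbb E\,R(\hat L;F,H)$. Put $\Delta=m\|\hat F-F\|+n\|\hat H-H\|$. For every list $L$, Lemma 2 and the choice of $\hat L$ give
$$R(\hat L;F,H)\ \ge\ R(\hat L;\hat F,\hat H)-\Delta\ \ge\ R(L;\hat F,\hat H)-\Delta\ \ge\ R(L;F,H)-2\Delta .$$
The other submarket has at least $m/2$ buyers and $n/2$ sellers, so (2) gives
$$\mathbb E\Delta\le\sqrt{\pi m}+\sqrt{\pi n}\le\sqrt{2\pi(m+n)}.$$
By Theorem 1,
$$\mathbb E\,R(\hat L;F,H)\ \ge\ \frac k\tau\,\Pi^*_\tau-\Big(\frac12+2\sqrt{2\pi}\Big)\sqrt{m+n}.$$

Add this over the two submarkets. The fractions $k/\tau$ sum to $1$, and the terms $\sqrt{m+n}$ sum to at most $\sqrt{2(M+N)}$. Since $\sqrt2\,\big(\frac12+2\sqrt{2\pi}\big)<8$, the theorem follows. ∎

**Remark 1** Inequality (2) is needed only for the rate. Choose points $z_r$ with $F(z_r)=r/d$ for $0\le r\le d$. By monotonicity, almost surely $\|\hat F-F\|\le1/d+\max_{0<r<d}|\hat F(z_r)-F(z_r)|$. The squared maximum has expectation at most the sum of the variances, which is at most $d/(4\ell)$. Taking $d=\lceil\ell^{1/3}\rceil$ gives $\mathbb E\|\hat F-F\|=O(\ell^{-1/3})$, which suffices for uniform convergence of the loss per trader to zero.

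**Remark 2** Optimal profit per trader itself has a limit. A price list is a feasible mechanism, so Theorem 1 gives
$$\frac{\Pi^*_k}{k}\ge\frac{\Pi^*_\tau}{\tau}-\frac12\sqrt{\frac{M_0+N_0}{k}}\qquad\text{for all }k,\tau.$$
Hence $\Pi^*_k/k$ converges to $\sup_\tau\Pi^*_\tau/\tau$, which is finite by Theorem 1 and $R\le m$. By Theorem 2, $\Pi_k/k$ has the same limit. If the densities are positive, as in [2], charging buyers $2/3$ and offering sellers $1/3$ earns a positive expected profit. The limit is then positive, and $\Pi_\tau/\Pi^*_\tau\to1$.

**Remark 3** Personal prices do the job that ironing does in [2]. For an illustration, using atoms to keep the arithmetic short, let $N=M/2$ and let all costs be $0$. Let values be $1$ with probability $1/4$ and $1/2$ otherwise. A common price for all buyers earns at most $M/4$. Charging $1$ to two thirds of the buyers and $1/2$ to the rest equates expected demand with supply and earns $M/3-O(\sqrt M)$.

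## 4 Conclusion

With independent, atomless types on a known bounded interval, a broker in a large market needs only two empirical distribution functions and a list of prices. Because the bound in Theorem 2 is uniform, it also holds when $F$ and $H$ are themselves drawn at random and types are only conditionally independent.

Like the theorem of [2], ours concerns incentives and expected profit. The best list is found by a finite search, and we make no claim that this search is efficient. The proof also relies on private values and on bounded types, and it gives a useful guarantee only when there are many traders.

## References

[1] M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour, "Reducing Mechanism Design to Algorithm Design via Machine Learning," *Journal of Computer and System Sciences* 74 (2008), 1245–1270.

[2] S. Baliga and R. Vohra, "Market Research and Market Design," *Advances in Theoretical Economics* 3(1) (2003), Article 5.

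[3] J. Bulow and J. Roberts, "The Simple Economics of Optimal Auctions," *Journal of Political Economy* 97 (1989), 1060–1090.

[4] Y. Cai and C. Daskalakis, "Learning Multi-item Auctions with (or without) Samples," *FOCS* 2017; arXiv:1709.00228.

[5] T. Chakraborty, E. Even-Dar, S. Guha, Y. Mansour and S. Muthukrishnan, "Approximation Schemes for Sequential Posted Pricing in Multi-Unit Auctions," *WINE* 2010; arXiv:1008.1616.

[6] S. Chawla, J. Hartline, D. Malec and B. Sivan, "Multi-parameter Mechanism Design and Sequential Posted Pricing," *STOC* 2010.

[7] K. Deshmukh, A. Goldberg, J. Hartline and A. Karlin, "Truthful and Competitive Double Auctions," *ESA* 2002.

[8] A. Goldberg, J. Hartline and A. Wright, "Competitive Auctions and Digital Goods," *SODA* 2001.

[9] J. Hartline, "Robustness in Mechanism Design," arXiv:2610.01805 (2026).

[10] S. Loertscher and L. Marx, "Asymptotically Optimal Prior-Free Clock Auctions," *Journal of Economic Theory* 187 (2020), 105030.

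[11] P. Massart, "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability* 18 (1990), 1269–1283.

[12] R. Myerson, "Optimal Auction Design," *Mathematics of Operations Research* 6 (1981), 58–73.

[13] R. Myerson and M. Satterthwaite, "Efficient Mechanisms for Bilateral Trading," *Journal of Economic Theory* 29 (1983), 265–281.

[14] T. Roughgarden and O. Schrijvers, "Ironing in the Dark," *EC* 2016.

[15] I. Segal, "Optimal Pricing Mechanisms with Unknown Demand," *American Economic Review* 93 (2003), 509–529.

[16] E. Segal-Halevi, A. Hassidim and Y. Aumann, "MUDA: A Truthful Multi-Unit Double-Auction Mechanism," *AAAI* 2018; arXiv:1712.06848.

[17] R. Wilson, "Game-Theoretic Analyses of Trading Processes," in T. Bewley (ed.), *Advances in Economic Theory: Fifth World Congress*, Cambridge University Press, 1987.

[18] Q. Yan, "Mechanism Design via Correlation Gap," *SODA* 2011; arXiv:1008.1843.
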